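\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Balt}{\mathcal{B}_{\rm alt}}
\newcommand{\Bsalt}{\mathcal{B}_{\rm salt}}

\title{A Short Convergence Proof for Decentralized Partial Model Training via a Single Trajectory Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithms DFedAlt and DFedSalt of Shi et al.\ train partially personalized models without a server. Their non-convex convergence analysis rests on six lemmas and a separate computation for each algorithm. We give one self-contained proof for both, about a page long. Every quantity is measured by its root mean square over clients, rounds and samples. In this norm, one triangle inequality controls local drift and consensus error together, and convergence reduces to two linear inequalities between numbers. No recursion is unrolled. The resulting bound has explicit constants and implies both original rates whenever the cross-smoothness constant $L_{vu}$ is positive. For $L_{vu}=0$ the original rates omit a noise term. Our bound includes this term, and an example shows that it is necessary.
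\end{abstract}

\section{Introduction}

When the clients of a federated system hold very different data, it is natural to share one part of the model and keep the rest personal. Shi et al.~\cite{shi} do this over a peer-to-peer network. In each round of their algorithm DFedAlt, a client takes several stochastic gradient steps on its personal parameters, then several on its shared parameters, and then averages the shared ones with its neighbors. The variant DFedSalt uses sharpness-aware minimization (SAM)~\cite{foret} for the shared steps. Their main result is that the mean squared gradient over $T$ rounds is $\mathcal{O}(1/\sqrt T)$, with explicit dependence on noise, heterogeneity and the spectral gap.

\medskip\noindent
\textbf{Motivation.} The proof in \cite{shi} bounds each error at each moment. It quotes one lemma on powers of the gossip matrix and one on the drift of the personal parameters. Then, for each algorithm, it solves a recursion for the drift of the shared parameters, inserts the solution into a geometric series for the consensus error, and carries these estimates through a descent computation. Yet the conclusion concerns only an average over the whole run. This suggests a question.
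\begin{center}
\fbox{\emph{Do the recursions disappear if we average over the run first?}}
\end{center}

\noindent
\textbf{Contributions.} They do. After averaging, the error entering a round and the error leaving the previous round are bounded by the same number, so each recursion becomes a scalar inequality.
\begin{itemize}
\item We prove one bound for both algorithms (Theorem~\ref{th:main}). The proof, in \textbf{Appendix}~\ref{ap:main}, uses the triangle inequality, orthogonality of the sampling noise and a three-line descent lemma.
\item We deduce Theorems 1 and 2 of \cite{shi}, with the same stationarity measure and learning rates, for all numbers of local steps and all gossip matrices (Theorem~\ref{th:rates}).
\item We make explicit two qualifications that the $\mathcal O$-notation of \cite{shi} leaves unstated, one on the hidden constant and one on the size of $T$. \textbf{Section}~\ref{sec:ex} shows that neither can be dropped.
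\end{itemize}

\section{Related Work}

\textbf{Partial Personalization.} The assumptions and the weighted stationarity measure go back to Pillutla et al.~\cite{pillutla}, who analyze alternating and simultaneous updates with a server and client sampling. Chen et al.~\cite{chen} sharpen the server-based rates for simultaneous updates, using six supporting lemmas that include a drift recursion. Liu et al.~\cite{liu} extend the alternating method to directed graphs. Their bound contains a term $\sigma_u^2/(K_uL_u\sqrt T)$, of the kind missing from \cite{shi}. Zhou et al.~\cite{zhou} study a private decentralized method with one simultaneous step per round and a clipped shared gradient.

\medskip\noindent
\textbf{Decentralized SGD.} For a fully shared model, the standard approach is to prove descent at the network average and to bound the consensus error separately \cite{lian,koloskova,sun}. The second step uses either matrix powers or a recursion for squared errors. Takezawa et al.~\cite{takezawa} refine it to capture the whole spectrum of the gossip matrix. These results do not involve a personal block.

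\medskip\noindent
\textbf{Inexact Gradients and Small Gain.} Lemma~\ref{le:step} is a pathwise form of the usual descent lemma for SGD \cite{ghadimi} with biased gradients \cite{ajalloeian}. Bounding norms of entire sequences by one another and closing the loop is the small-gain method of control theory. For gradient tracking, it was used by Xu et al.~\cite{xu} with sums of squares and by Nedi\'c et al.~\cite{nedic} with weighted suprema. Minkowski's inequality for root-mean-square errors also appears in the recent analysis \cite{michelusi}.

\medskip
The closest works are \cite{shi}, which contains the only earlier proof of these two theorems that we know, and its sequel \cite{liu}. From \cite{pillutla,shi} we keep the splitting of a round into a $v$-step and a $u$-step. From \cite{shi} we keep the treatment of SAM as an error of size $L_u\rho$. Our contribution is to apply the small-gain method to a quantity that contains both drift and consensus error, namely $D_u$ in \eqref{eq:D}. The two inequalities \eqref{eq:drift} then do the work of all six lemmas of \cite{shi}.

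\section{Methodology}

This section recalls the problem and the algorithms of \cite{shi}.

\subsection{Problem Setup}

Each of $m$ clients has a loss $F_i(u,v_i)=\E_{\xi\sim\mathcal D_i}F_i(u,v_i;\xi)$, where $u\in\mathbb R^{d_0}$ is shared and $v_i\in\mathbb R^{d_i}$ is personal. With $V=(v_1,\dots,v_m)$, the objective is
\[
F(u,V)=\frac1m\sum_{i=1}^mF_i(u,v_i),
\]
and it is bounded below by $F^*$. Client $i$ holds a copy $u_i$ of $u$, and $\bar u=\frac1m\sum_iu_i$.

\begin{definition}[Gossip matrix]\label{def:W}
A gossip matrix is a symmetric $W=[w_{il}]\in\mathbb R^{m\times m}$ with $W\mathbf 1=\mathbf 1$ and $\lambda:=\|W-P\|_{\rm op}<1$, where $P=\mathbf 1\mathbf 1^\top/m$.
\end{definition}

Every matrix allowed by \cite[Definition 1]{shi} is of this kind, with the same $\lambda$.

\subsection{DFedAlt and DFedSalt Algorithms}

We number the rounds $t=1,\dots,T$ and regard the starting points $u_i^1,v_i^1$ as fixed. If they are random, condition on them. In round $t$, client $i$ sets $u_i^{t,0}=u_i^t$ and $v_i^{t,0}=v_i^t$, and computes
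\begin{align*}
v_i^{t,k+1}&=v_i^{t,k}-\eta_v\nabla_vF_i(u_i^t,v_i^{t,k};\xi)\quad(0\le k<K_v),
& v_i^{t+1}&=v_i^{t,K_v},\\
u_i^{t,k+1}&=u_i^{t,k}-\eta_u\nabla_uF_i(u_i^{t,k}+\epsilon_i^{t,k},v_i^{t+1};\xi)\quad(0\le k<K_u),
& u_i^{t+1}&=\textstyle\sum_lw_{il}\,u_l^{t,K_u}.
\end{align*}
Each local step of each client draws an independent minibatch $\xi$. In \textbf{DFedSalt}, $\epsilon_i^{t,k}$ is $\rho$ times the unit vector along $\nabla_uF_i(u_i^{t,k},v_i^{t+1};\xi)$, or zero if that gradient vanishes. \textbf{DFedAlt} is the case $\rho=0$. We use only that $\|\epsilon_i^{t,k}\|\le\rho$.

\section{Theoretical Analysis}

We work under the three assumptions of \cite{pillutla,shi}.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $F_i$ is continuously differentiable. The gradient $\nabla_uF_i$ has Lipschitz constants $L_u>0$ in $u$ and $L_{uv}$ in $v_i$. The gradient $\nabla_vF_i$ has Lipschitz constants $L_v>0$ in $v_i$ and $L_{vu}$ in $u$. For DFedSalt, the constant $L_u$ also applies to $\nabla_uF_i(\cdot,v_i;\xi)$.
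\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
At every point, the sampled gradients $\nabla_uF_i(u,v_i;\xi)$ and $\nabla_vF_i(u,v_i;\xi)$ are unbiased, with variances at most $\sigma_u^2$ and $\sigma_v^2$.
\end{assumption}

\begin{assumption}[Partial Gradient Diversity]\label{as:div}
For all $u$ and $V$,
\[
\frac1m\sum_{i=1}^m\|\nabla_uF_i(u,v_i)-\nabla_uF(u,V)\|^2\le\delta^2 .
\]
\end{assumption}

We have written out two conventions on which the proof in \cite{shi} relies. Fresh minibatches give unbiasedness at every local iterate, which its analysis of the $u$-step invokes. Smoothness of the sampled gradient is used in its Lemma 4, for DFedSalt only.

The quantity bounded in \cite{shi} is
\[
S_T=\frac1T\sum_{t=1}^T\E\Big[\frac1{L_u}\|\nabla_uF(\bar u^t,V^{t+1})\|^2+\frac1{mL_v}\sum_{i=1}^m\|\nabla_vF_i(u_i^t,v_i^t)\|^2\Big].
\]
We write $\Delta_F=F(\bar u^1,V^1)-F^*$ and
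\[
\kappa=\frac{L_{vu}}{\sqrt{L_uL_v}},\qquad
s_u=\frac{\sigma_u}{\sqrt{K_uL_u}},\qquad
s_v=\frac{\sigma_v}{\sqrt{K_vL_v}},\qquad
r^2=\frac1m\sum_{i=1}^m\|u_i^1-\bar u^1\|^2 .
\]

\noindent
\textbf{About the Difficulty.} The estimates are circular. The objective decreases when the clients evaluate their gradients close to the right point, and they stay close when the gradients are small. The number $\theta$ below measures the gain around this loop.

\begin{theorem}[Convergence Analysis for Both Algorithms]\label{th:main}
Under Assumptions~\ref{as:smooth}--\ref{as:div}, let $\eta_u=\gamma/(L_uK_u)$ and $\eta_v=\gamma/(L_vK_v)$, where $\gamma>0$ and $\theta:=\gamma(1+\kappa)/(1-\lambda)\le1/5$. Then $\sqrt{S_T}\le3\sqrt Q+5R$ for every $T\ge1$ and $\rho\ge0$, where
\[
Q=\frac{2\Delta_F}{\gamma T}+2\gamma\Big(\frac{s_u^2}{m}+s_v^2\Big),\qquad
R=\theta\Big(s_u+\frac{\delta}{\sqrt{L_u}}+\frac{\sqrt{L_u}\,r}{\gamma\sqrt T}\Big)+\gamma s_v+\sqrt{L_u}\,\rho .
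\]
\end{theorem}

Theorems 1 and 2 of \cite{shi} assert that $S_T=\mathcal O(\Balt)$ for DFedAlt and $S_T=\mathcal O(\Bsalt)$ for DFedSalt, where
\begin{align*}
\Balt&=\frac{\Delta_F}{\sqrt T}+\frac{\sigma_1^2}{\sqrt T}+\frac{\sigma_2^2}{T(1-\lambda)^2},\\
\Bsalt&=\frac{\Delta_F}{\sqrt T}+\frac{\sigma_v^2(L_v+1)}{L_v^2\sqrt T}+\frac{L_u}{T}+\frac{\sigma^2L_{vu}^2}{\sqrt T(1-\lambda)^2}+\frac{\sigma^2L_u}{T(1-\lambda)^2},
\end{align*}
and
\[
\sigma_1^2=\frac{\sigma_v^2(L_v+1)}{L_v^2}+\frac{L_{vu}^2(\sigma_u^2+\delta^2)}{L_u^2},\qquad
\sigma_2^2=\frac{\sigma_u^2+\delta^2}{L_u},\qquad
\sigma^2=\frac{\rho^2}{K_u}+\frac{\sigma_u^2+\delta^2}{L_u^2}.
\]
They follow by substituting $\gamma=1/\sqrt T$.

\begin{theorem}[The Rates of Shi et al.]\label{th:rates}
Under Assumptions~\ref{as:smooth}--\ref{as:div}, let $\eta_u=1/(L_uK_u\sqrt T)$, $\eta_v=1/(L_vK_v\sqrt T)$, $\rho\le1/\sqrt T$, $r=0$ and $T\ge T_0:=25(1+\kappa)^2/(1-\lambda)^2$. Then, for an absolute constant $C$,
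\begin{equation}\label{eq:rate}
S_T\le C\Big(\frac{\Delta_F+s_v^2+s_u^2/m}{\sqrt T}+\frac{(1+\kappa^2)\,\sigma_2^2}{T(1-\lambda)^2}+L_u\rho^2\Big).
\end{equation}
Let $\mathcal B=\Balt$ for DFedAlt and $\mathcal B=\Bsalt$ for DFedSalt. If $L_{vu}>0$, then $S_T=\mathcal O(\mathcal B)$. More precisely,
\begin{equation}\label{eq:orig}
S_T\le C\Big(1+\frac{L_u}{mK_uL_{vu}^2}+\mu_T\Big)\mathcal B,
\qquad
\mu_T=\min\Big\{\kappa^2,\ \frac1{L_v(1-\lambda)^2\sqrt T}\Big\}.
\end{equation}
\end{theorem}

\begin{remark}[The hidden constant]
The factor in \eqref{eq:orig} is bounded in terms of the smoothness constants alone, and $\mu_T\to0$. Its middle term cannot be removed, and for $L_{vu}=0$ the original statements are false (Example 1). In that case \eqref{eq:rate} gives them with the single additional term $\sigma_u^2/(mK_uL_u\sqrt T)$, whose order the same example attains.
\end{remark}

\begin{remark}[The hypotheses]
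The proof in \cite{shi} also requires $T$ to be large, since it assumes $\eta_u\ll(1-\lambda)/(3\sqrt{2K_uL_u})$. Example 2 shows that a threshold of order $(1-\lambda)^{-2}$ is unavoidable. That proof also takes $r=0$, since its Lemma 5 has no initial term. For $r>0$, Theorem~\ref{th:main} adds only $\mathcal O\big((1+\kappa^2)L_ur^2/(T(1-\lambda)^2)\big)$.

Constant factors in the parameters are harmless. If the learning rates are multiplied by $c_u,c_v>0$, put $c=\max\{c_u,c_v\}$ and apply Theorem~\ref{th:main} with $\gamma=c/\sqrt T$ and the Lipschitz constants $cL_u/c_u\ge L_u$ and $cL_v/c_v\ge L_v$. This changes $C$ and $T_0$ by factors depending only on $c_u,c_v$. A constant factor in $\rho$ changes only $C$.
\end{remark}

\section{Examples}\label{sec:ex}

These examples justify the qualifications in Theorem~\ref{th:rates} and play no part in its proof. In both, all parameters are scalars starting at $0$, and $L_u=L_v=1$.

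\medskip\noindent
\textbf{Example 1: the noise term is necessary.} Fix $m$, $K_u$, $K_v$ and $W$. Let $F_i(u,v_i;\xi)=\frac12(u^2+v_i^2)+\xi u$, with $\xi=\pm1$ equally likely. Then $\sigma_u=1$ and $\Delta_F=\delta=\sigma_v=0$, and every $L_{vu}\ge0$ is admissible. Gossip does not change the average $x$ of the shared copies. A local step of DFedAlt maps it to $(1-\eta_u)x-\eta_u\bar\xi$, where $\bar\xi$ has variance $1/m$. Hence, for $t\ge1+\sqrt T$,
\[
\E(\bar u^t)^2=\frac{\eta_u}{m(2-\eta_u)}\big(1-(1-\eta_u)^{2K_u(t-1)}\big)\ge\frac{1-e^{-2}}{2mK_u\sqrt T}.
\]
So $S_T\ge1/(4mK_u\sqrt T)$ for large $T$. The same holds for DFedSalt, because the perturbations shift this linear system by at most $\rho=o(T^{-1/4})$. On the other hand, $\Balt=L_{vu}^2/\sqrt T+\mathcal O(1/T)$, and for $L_{vu}=0$ both $\Balt$ and $\Bsalt$ are $\mathcal O(1/T)$.

\medskip\noindent
\textbf{Example 2: the threshold on $T$ is necessary.} Poorly connected clients can settle at different minima whose average is not stationary, as noted for disconnected graphs in \cite{takezawa}. To quantify this, let $f(0)=0$ and
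\[
f'(u)=u+2\ \ (u\le-1),\qquad f'(u)=-u\ \ (-1\le u\le2),\qquad f'(u)=u-4\ \ (u\ge2).
\]
Take $m=2$, $K_u=K_v=1$, $L_{vu}=1$, $\rho=0$ and exact gradients. For large $T$, put $\gamma=1/\sqrt T$ and $w_{12}=\delta=\gamma/100$, and let $F_i=f(u)+(-1)^i\delta u+\frac12v_i^2$. Then $T=(1-\lambda)^{-2}/2500$ and $\Delta_F=4$, and both $\Balt$ and $\Bsalt$ are $\mathcal O(1/\sqrt T)$.

At first $u_1=-u_2=x$, and a round maps $x$ to $\lambda((1+\gamma)x+\gamma\delta)$. Since $\lambda(1+\gamma)\ge1+\gamma/2$, the value $x$ reaches $[\frac12,1]$ within $\mathcal O(\sqrt T\log T)$ rounds. Local steps and gossip both preserve $[-3,5]$, so every round maps $u_i$ to $u_i-\gamma(f'(u_i)+e)$ with $|e|\le\delta+8w_{12}/\gamma<\frac14$. Now $f'\le-\frac12$ on $[\frac12,\frac72]$ and $f'\ge\frac12$ on $[-\frac32,-\frac12]$. After $\mathcal O(\sqrt T)$ further rounds, therefore, $|u_1-4|\le\frac12$ and $|u_2+2|\le\frac12$. These bounds persist, because such a distance $d$ is followed by one of at most $(1-\gamma)d+\gamma/4$. From then on $\bar u\in[\frac12,\frac32]$, where $|f'|\ge\frac12$. Thus $S_T\ge\frac14-o(1)$.

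\section{Conclusion}

In a norm that averages over the whole run, the convergence of DFedAlt and DFedSalt comes down to two inequalities. The triangle inequality bounds the errors by a small multiple of the gradients, and descent bounds the gradients by the errors.

\medskip\noindent
\textbf{Limitations.} Like the theorems of \cite{shi}, ours assume a fixed symmetric gossip matrix and that every client takes part in every round. We do not obtain the finer dependence of the noise term on the topology that is known for fully shared models \cite{koloskova,takezawa}.

\appendix
\section{Proof of Theoretical Analysis}

\subsection{Preliminary Lemma}

\begin{lemma}[Inexact gradient step]\label{le:step}
Let $f$ have a $1$-Lipschitz gradient, let $g=\nabla f(x)$, and let $0<\gamma\le\frac12$. For all vectors $a$ and $n$,
\[
f\big(x-\gamma(g+a+n)\big)-f(x)\le-\frac\gamma2\|g\|^2+\frac\gamma2\|a\|^2-\gamma\langle g,n\rangle+\gamma^2\|n\|^2 .
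\]
\end{lemma}
\begin{proof}
By smoothness, the left side is at most $-\gamma\langle g,g+a+n\rangle+\frac{\gamma^2}2\|g+a+n\|^2$. The last term is at most $\frac\gamma2\|g+a\|^2+\gamma^2\|n\|^2$. Finally, $\|g+a\|^2-2\langle g,g+a\rangle=\|a\|^2-\|g\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}

\textbf{Setup.} In the variables $\sqrt{L_u}\,u$ and $\sqrt{L_v}\,v_i$, the iterates follow the same algorithm with
\[
L_u=L_v=1,\qquad L_{vu}=\kappa,\qquad \eta_u=\gamma/K_u,\qquad \eta_v=\gamma/K_v .
\]
This substitution divides $\sigma_u,\delta$ by $\sqrt{L_u}$, divides $\sigma_v$ by $\sqrt{L_v}$, and multiplies $\rho,r$ by $\sqrt{L_u}$. It leaves $S_T$, $Q$ and $R$ unchanged, so we work in these variables.

For a family $x=(x_i^t)$ of random vectors, define the $L^2$ norm
\[
\tn{x}=\Big(\frac1{mT}\sum_{t=1}^T\sum_{i=1}^m\E\|x_i^t\|^2\Big)^{1/2}.
\]
A family without a client index is regarded as constant in $i$, and $x^{\cdot,k}$ denotes $(x_i^{t,k})$ with $k$ fixed. All norms below are finite, since the gradients grow at most linearly and the noise has bounded variance.

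Put $g_i^t=\nabla_uF_i(\bar u^t,v_i^{t+1})$, $\bar g^t=\nabla_uF(\bar u^t,V^{t+1})$ and $h_i^t=\nabla_vF_i(\bar u^t,v_i^t)$. Write the local steps as
\begin{equation}\label{eq:steps}
u_i^{t,k+1}=u_i^{t,k}-\frac\gamma{K_u}\big(g_i^t+a_i^{t,k}+n_i^{t,k}\big),\qquad
v_i^{t,k+1}=v_i^{t,k}-\frac\gamma{K_v}\big(h_i^t+b_i^{t,k}+\zeta_i^{t,k}\big).
\end{equation}
Here each noise, $n$ or $\zeta$, is the sampled gradient minus the exact gradient at the client's current unperturbed point. The errors $a$ and $b$ are what remains. Each noise has mean zero given all earlier samples, with simultaneous steps ordered by client. Hence a sum of $N$ of the $n$'s has second moment at most $N\sigma_u^2$, and likewise for the $\zeta$'s of a client, with $\sigma_v^2$.

Define
\begin{equation}\label{eq:D}
D_u=\max_{0\le k\le K_u}\tn{u^{\cdot,k}-\bar u},\qquad
D_v=\max_{0\le k\le K_v}\tn{v^{\cdot,k}-v}.
\end{equation}
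Thus $D_u$ measures the distance from a local iterate $u_i^{t,k}$ to the network average $\bar u^t$ at the start of its round. By Assumption~\ref{as:smooth}, for every $k$,
\[
\tn{a^{\cdot,k}}\le A:=D_u+\rho,\qquad \tn{b^{\cdot,k}}\le B:=\kappa D_u+D_v .
\]
Let $G=\tn{\bar g}$, $H=\tn h$ and $Z=G+H+A+B$. Since $\nabla_vF_i(u_i^t,v_i^t)=h_i^t+b_i^{t,0}$, we have $S_T\le G^2+(H+B)^2\le Z^2$. It suffices to bound $Z$.

\medskip\noindent
\textbf{Analysis of the Errors.} Stack the clients' vectors as rows. Gossip preserves their average and $(W-P)\mathbf 1=0$, so
\[
\big(u_i^{t+1}-\bar u^{t+1}\big)_i=(W-P)\,\big(u_i^{t,K_u}-\bar u^t\big)_i .
\]
Summing squared norms over $t<T$ and adding the first round gives $\tn{u^{\cdot,0}-\bar u}^2\le\lambda^2D_u^2+r^2/T$. Also $\tn g\le G+\delta$, by Assumption~\ref{as:div}. Now add up the first $k$ steps in \eqref{eq:steps}, apply the triangle inequality, and maximize over $k$:
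\begin{equation}\label{eq:drift}
D_u\le\lambda D_u+\frac r{\sqrt T}+\gamma(G+\delta+A+s_u),\qquad
D_v\le\gamma(H+B+s_v).
\end{equation}
Move $\lambda D_u$ to the left and use $\gamma\le\theta$. This yields
\begin{equation}\label{eq:one}
A+B=(1+\kappa)D_u+D_v+\rho\le\theta Z+R .
\end{equation}

\noindent
\textbf{Analysis of the Gradients.} Adding up all the steps of a round gives
\[
v_i^{t+1}=v_i^t-\gamma\big(h_i^t+\hat b_i^t+\hat\zeta_i^t\big),\qquad
\bar u^{t+1}=\bar u^t-\gamma\big(\bar g^t+\hat a^t+\hat n^t\big),
\]
where $\hat b,\hat\zeta$ are averages over $k$, and $\hat a,\hat n$ are averages over $k$ and $i$. By convexity, $\tn{\hat a}\le A$ and $\tn{\hat b}\le B$. By the bound on sums of noises, $\tn{\hat n}^2\le s_u^2/m$ and $\tn{\hat\zeta}^2\le s_v^2$.

Apply Lemma~\ref{le:step} to each $F_i(\bar u^t,\cdot)$ and average over $i$, to bound $F(\bar u^t,V^{t+1})-F(\bar u^t,V^t)$. Apply it to $F(\cdot,V^{t+1})$, to bound $F(\bar u^{t+1},V^{t+1})-F(\bar u^t,V^{t+1})$. The inner products have mean zero, because $h_i^t$ is determined before the $v$-steps of round $t$, and $\bar g^t$ before its $u$-steps. Add the two bounds, take expectations and average over $t$. The values of $F$ telescope, so
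\[
-\frac{\Delta_F}T\le-\frac\gamma2(G^2+H^2)+\frac\gamma2(A^2+B^2)+\gamma^2\Big(\frac{s_u^2}m+s_v^2\Big).
\]
That is, $G^2+H^2\le Q+A^2+B^2$. Since $\sqrt2\le\frac32$,
\begin{equation}\label{eq:two}
G+H\le\tfrac32\big(\sqrt Q+A+B\big).
\end{equation}

\noindent
\textbf{Obtaining the Final Bound.} By \eqref{eq:two}, then \eqref{eq:one} and $\theta\le\frac15$,
\[
Z\le\tfrac32\sqrt Q+\tfrac52(A+B)\le\tfrac32\sqrt Q+\tfrac12Z+\tfrac52R .
\]
Hence $\sqrt{S_T}\le Z\le3\sqrt Q+5R$. \qed

\subsection{Proof of Theorem~\ref{th:rates}}

With $\gamma=1/\sqrt T$, the condition $T\ge T_0$ says that $\theta\le\frac15$. Theorem~\ref{th:main} gives $S_T\le18Q+50R^2$. Moreover, $R^2\le4(\theta^2\sigma_2^2+s_v^2/T+L_u\rho^2)$ and $\theta^2\le2(1+\kappa^2)/(T(1-\lambda)^2)$. This proves \eqref{eq:rate} with $C=400$.

For \eqref{eq:orig}, let $Y=L_{vu}^2(\sigma_u^2+\delta^2)/(L_u^2\sqrt T)$, so that $Y\le\Balt$. The terms of \eqref{eq:rate} satisfy
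\[
\frac{\Delta_F+s_v^2}{\sqrt T}+\frac{\sigma_2^2}{T(1-\lambda)^2}\le\Balt,\qquad
\frac{s_u^2}{m\sqrt T}\le\frac{L_u\,Y}{mK_uL_{vu}^2},\qquad
\frac{\kappa^2\sigma_2^2}{T(1-\lambda)^2}=\frac{Y}{L_v(1-\lambda)^2\sqrt T}.
\]
The last quantity is also at most $\kappa^2\Balt$, and hence at most $\mu_T\Balt$. This settles DFedAlt. For DFedSalt, use in addition $\Balt+L_u\rho^2\le\Balt+L_u/T\le\Bsalt$. \qed

\end{document}
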